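# The Sharp Runtime of a Compact Genetic Algorithm on Every Multi-valued OneMax Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-valued compact genetic algorithm ($r$-cGA) has been analyzed on two OneMax functions over $\{0,\dots,r-1\}^n$. One only distinguishes right from wrong values, and the other distinguishes all $r$ values. After the work of Krejca and Witt (2026), the best bounds for both are $nr$ up to polylogarithmic factors. We determine the runtime, including the leading constant, on *every* function $\sum_i g(\mathbf x_i)$ with a unique optimum, for all growing $r\le n^{1-\gamma}$ with constant $\gamma>0$. It is governed by two explicit integrals $L$ and $R$ along the Gibbs distributions of $g$. The hypothetical population size $K$ has a sharp threshold at $\frac12\sqrt{\pi n}\,R\ln n$. With high probability, the optimum is never found below the threshold, and it is found after $(\frac12+o(1))\sqrt{\pi n}\,KL$ iterations above it. The best achievable runtime ranges from $\frac{\pi^2}{2}n\sqrt r\ln n$ to $\frac{4\pi}{3}nr^2\ln n$, and both ends are attained. In particular, the two established benchmarks differ in difficulty by a factor of $\Theta(\sqrt r\log r)$.

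## 1 Introduction

Estimation-of-distribution algorithms (EDAs) optimize by repeatedly sampling from a probabilistic model and moving the model toward the better samples. When each variable has $r$ possible values, a basic question is how the cost of learning the model grows with $r$. Ben Jedidia, Doerr, and Krejca [BDK24] gave a framework for such EDAs. Its simplest member is the $r$-cGA, whose only parameter is the hypothetical population size $K$.

The first analyses of the $r$-cGA concerned $r$-OneMax, which counts the positions that hold the optimal value [AW24, HUS+25]. The best upper bound is $O(nr\log n\log r)$, by Adak and Witt [AW25]. Hamano et al. [HUS+25] also proved a lower bound of $\Omega(K(\sqrt n+\log r))$ for $K=\Omega(\sqrt n\log n)$. For the binary cGA with frequency borders, the best runtime is $\Theta(n\log n)$ [SW19].

Since $r$-OneMax treats all wrong values alike, Adak and Witt [AW24] proposed G-OneMax, the sum of all entries, as a truly multi-valued benchmark. They later proved a bound of $O(nr^3\log^2n\log r)$ for it [AW25]. Krejca and Witt [KW26] reduced this to $O(nr\log^3n\log^3r)$ for $r=O(n^{1/6-\varepsilon})$, by showing that the probability mass moves into ever smaller intervals of values.

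The best bounds for the two benchmarks thus agree up to polylogarithmic factors. This could suggest that the $r$-cGA pays a factor of about $r$ however the values contribute to the fitness. However, the known lower bound is far from matching, and two examples say little about multi-valued functions in general.

**Our contribution.** We settle the question for all functions $f_g(\mathbf x)=\sum_i g(\mathbf x_i)$, where $g$ is an arbitrary real function with a unique maximizer. We associate two numbers $L$ and $R$ with $g$. The first determines the runtime for a given $K$, and the second determines the smallest $K$ that works (Theorem 1). The best achievable runtime is $(\frac\pi4+o(1))\,LR\,n\ln n$. The following table lists some consequences, with factors $1+o(1)$ omitted and $c_G\approx0.77$.

| Function | $L$ | $R$ | Best runtime | Previous bound |
|---|---|---|---|---|
| $r$-OneMax (easiest $g$) | $\pi$ | $2\sqrt r$ | $\frac{\pi^2}2n\sqrt r\ln n$ | $O(nr\log n\log r)$ |
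| G-OneMax | $\ln r$ | $c_Gr$ | $\frac{\pi c_G}4nr\ln r\ln n$ | $O(nr\log^3n\log^3r)$ |
| hardest $g$ | $4\sqrt r$ | $\frac43r^{3/2}$ | $\frac{4\pi}3nr^2\ln n$ | none |

A linear dependence on $r$ is therefore neither necessary nor sufficient. The runtime on $r$-OneMax is sublinear in $r$. In contrast, a (1+1) EA that redraws $O(1)$ positions uniformly per step needs $\Omega(nr)$ steps just to generate the optimal values. For G-OneMax, we show that the linear factor in [KW26] is necessary, and we extend the range of $r$ to $n^{1-\gamma}$.

The proof rests on two ideas.

(1) If a value is sampled at many positions, then the fitness difference of two samples is almost invariant in distribution under a shift by the fitness loss of that value. This forces selection to act linearly, whatever the arithmetic structure of $g$.

(2) We measure progress by a random inverse temperature that is defined from the run itself. After normalization, every frequency is an exact martingale, so errors do not compound over the up to $r$ scales of $g$.

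Several earlier ideas inform this approach. The gambler's ruin model of Harik et al. [HCGM99] heuristically predicts population sizes with a factor $\sqrt{\pi n}$, assuming a fixed signal-to-noise ratio. Our $R$ accounts for the change of this ratio during the run. Normal approximations for convergence times appear in [MS93]. The number $L$ is the Fisher–Rao, or thermodynamic, length of a curve [Cro07], which fits the view of the cGA as a natural gradient method [OAAH17]. The temperature schedule that the $r$-cGA turns out to follow was proposed for Boltzmann selection in [MM01].

**Limitation.** Like [KW26], we consider the algorithm without frequency borders. We assume $r\to\infty$, arbitrarily slowly, and we prove failure probabilities of $o(1)$, whereas the earlier bounds have polynomially small ones. The exponent in our condition $r\le n^{1-\gamma}$ cannot be raised above 1. For $r\ge n^{1+\gamma}$, our threshold formula for $r$-OneMax falls below $r$, the smallest admissible $K$.

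**Outline.** Section 2 introduces the setting and the tools. Section 3 states the results and explains the proof. Section 4 states its building blocks, and Section 5 concludes. The appendix contains all proofs.

## 2 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$ and $[n]=[1..n]$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. All asymptotic estimates are uniform in $g$, the positions, the values, and time.

### 2.1 The $r$-Valued Optimization Setting

We maximize $f_g(\mathbf x)=\sum_{i\in[n]}g(\mathbf x_i)$ over $[0..r-1]^n$. The function $g$ may depend on $n$ and has a unique maximizer. The *gap* of value $j$ is $d_j=\max g-g(j)$. The algorithm is invariant under renaming values, even separately at each position. We therefore assume
$$0=d_0<d_1\le\dots\le d_{r-1},$$
so that **the optimal value is 0**. For $j\ge 1$, $r$-OneMax has $d_j=1$ and G-OneMax has $d_j=j$.

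### 2.2 The $r$-Valued Compact Genetic Algorithm

The $r$-cGA maintains frequencies $p_{ij}$, initially $1/r$. In each iteration $t=0,1,\dots$, it draws two independent samples $\mathbf x,\mathbf y$. Their entries are independent, and entry $i$ equals $j$ with probability $p_{ij}$. Let $S=1$ if $\mathbf x$ is fitter and $S=-1$ if $\mathbf y$ is fitter, with ties broken uniformly. The update is
$$p_{ij}\leftarrow p_{ij}+\tfrac SK\bigl(\mathbb 1\{\mathbf x_i=j\}-\mathbb 1\{\mathbf y_i=j\}\bigr).$$
As in [KW26], $K$ is always *well-behaved*, that is, a multiple of $r$. All frequencies are then multiples of $1/K$, and a frequency of 0 stays 0. The runtime $T\in\mathbb N\cup\{\infty\}$ is the number of iterations until the optimum is sampled.

We omit the time index where possible. Expectations concerning a single iteration are conditional on the past.

### 2.3 Mathematical Tools

Besides Chernoff bounds, we use three standard inequalities.

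- **Ville.** A nonnegative supermartingale starting at $x_0$ ever reaches $x$ with probability at most $x_0/x$.
- **Dubins–Savage [DS65].** Let $N_t$ be a martingale with $N_0=0$, and let $V_t$ be the sum of the conditional variances of its first $t$ increments. For $a,b>0$, we have $\Pr[\exists t\colon N_t\ge a+bV_t]\le1/(1+ab)$.
- **Berry–Esseen.** Consider a sum of independent variables, each within $a$ of its mean, with total variance $v$. Its distribution function differs by $O(a/\sqrt v)$ from the normal one with the same mean and variance.

## 3 Main Result and Proof Overview

For $\beta\ge0$, define the Gibbs distribution
$$q_\beta(j)=e^{-\beta d_j}/Z(\beta),\qquad Z(\beta)=\sum\nolimits_je^{-\beta d_j}.$$
Let $\sigma(\beta)$ be the standard deviation of the gap under $q_\beta$. Put
$$L=\int_0^\infty\sigma\,d\beta,\qquad R=\int_0^\infty Z\sigma\,d\beta,\qquad\kappa=\frac{\sqrt{\pi n}}2,\qquad K^*=\kappa R\ln n.$$

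**Theorem 1.** *Let $\gamma,\varepsilon\in(0,1)$ be constants, and let $r\to\infty$ with $r\le n^{1-\gamma}$. Consider the $r$-cGA on any $f_g$ with $K\le\mathrm{poly}(n)$. W.h.p., the following holds.*

*(a) $T\ge(1-o(1))\kappa KL$.*

*(b) If $K\ge(1+\varepsilon)K^*$, then $T\le(1+o(1))\kappa KL$.*

*(c) If $K\le(1-\varepsilon)K^*$, then $T=\infty$.*

**Corollary 1.** *Let $r$, $g$, and $\varepsilon$ be as in Theorem 1, and let $T^*=\frac\pi4LRn\ln n$. For some $K$, w.h.p. $T\le(1+\varepsilon)T^*$. For every $K$, polynomial or not, w.h.p. $T\ge(1-\varepsilon)T^*$.*

The next theorem evaluates $L$ and $R$.

**Theorem 2.** *(a) Every $g$ has $L\ge2\arccos(r^{-1/2})$ and $R\ge2\sqrt{r-1}$, with equality for $r$-OneMax.*

*(b) Suppose that $[1..r-1]$ is split into consecutive blocks of sizes $m_1,m_2,\dots$, on each of which the gap is constant. With $N_h=1+m_1+\dots+m_h$,*
$$L\le2\sum\nolimits_h\arcsin\sqrt{m_h/N_h},\qquad R\le2\sum\nolimits_h\sqrt{m_hN_{h-1}}.$$
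*If block $h$ has gap $B^h$, then both bounds are attained in the limit $B\to\infty$.*

*(c) G-OneMax has $L=\ln r+O(1)$ and $R=(c_G+o(1))r$, where*
$$c_G=\int_0^\infty x^{-2}\sqrt{(1-e^{-x})^2-x^2e^{-x}}\,dx.$$

Blocks of size one are admissible for every $g$ and give the last row of the table. Two blocks of size about $r/2$ give $LR=\Theta(r)$, so three fitness levels can already cost a factor of $r$. Taking $m-1$ singletons and one last block gives $LR=\Theta(m\sqrt r)$. Hence every exponent of $r$ between $\frac12$ and $2$ occurs.

**High-level proof idea.** The following heuristic explains the constants. If every row of the frequency matrix equals $q_\beta$, then the fitness difference of the samples is roughly normal with variance $2n\sigma^2$. Selection then increases $\beta$ by $1/(\kappa K\sigma)$ per iteration, so the whole curve takes $\kappa KL$ iterations.

The frequency of the optimal value, divided by its nominal value $1/Z$, behaves like a martingale $X$ with variance $2XZ/K^2$ per iteration. This is Feller's branching diffusion [Fel51], run for a total time of $\sum_tZ/K^2=\kappa R/K$. It dies out with probability $e^{-K/(\kappa R)}$, which equals $1/n$ at $K=K^*$.

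This picture fails for rare values, which can dominate the variance and need not be selected linearly. We separate them from the others and show that they matter only during a negligible part of the run.

**More detailed proof idea.** Fix
$$k=\lfloor n^{\gamma/20}\rfloor,\qquad\theta=1/(rk^4),\qquad\delta=\varepsilon\gamma/1000,$$
and note that $n\theta\ge k^{16}$.

*Active values.* Value $j$ is *active* at $\beta$ if $q_\beta(j)>\theta$. Value 0 is always active. Since $\ln q_\beta(j)$ is concave in $\beta$, each $j\ge1$ is active exactly on an interval $[0,b_j)$. We have $b_jd_j\le\ln(1/\theta)$ and $b_j\le b_1$.

The active set $A(\beta)$ is an initial segment of the values, with Gibbs mass at least $1-k^{-4}$. Let $a(\beta)$ be its largest gap. Let $\sigma_A(\beta)$ be the standard deviation of the gap under $q_\beta$ conditioned on $A(\beta)$. We call $j\ge1$ *frequent* at a given time if $\sum_i\min\{p_{i0},p_{ij}\}\ge k^8$.

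*Selection.* Let $D=f_g(\mathbf x)-f_g(\mathbf y)$, and let $D_i$ be this difference without position $i$. The functions
$$\psi(z)=\mathrm E\,\mathrm{sgn}(z+D),\qquad\psi_i(z)=\mathrm E\,\mathrm{sgn}(z+D_i)$$
are odd and nondecreasing. For $z>0$, symmetry gives $\psi(z)=\Pr[-z<D\le z]$, and likewise for $\psi_i$. These quantities play the role of the probability of a biased step in [SW19, KW26]. Conditioning on $\mathbf x_i$ and $\mathbf y_i$ shows that the expected change of $p_{ij}$ is $p_{ij}s_{ij}/K$, where
$$s_{ij}=2\sum\nolimits_lp_{il}\,\psi_i(d_l-d_j).\tag{1}$$
We have $|s_{ij}|\le2$ and $s_{i0}\ge0$, and $s_{ij}$ is nonincreasing in the gap $d_j$.

*Temperature and clock.* Let $\beta_0=0$, and write $A_t,a_t,Z_t$ for the values of $A,a,Z$ at $\beta_t$. While $\beta_t<b_1$, put
$$\beta_{t+1}=\min\Bigl\{\beta_t+\frac{2\psi(a_t)}{Ka_t},\ \min\{b_j\mid b_j>\beta_t\}\Bigr\}.\tag{2}$$
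Afterward, $\beta_t$ stays at $b_1$. An iteration is *capped* if the second term attains the minimum, which happens at most $r$ times.

For $\beta<b_1$, let $t(\beta)$ be the iteration $t$ with $\beta_t\le\beta<\beta_{t+1}$. This is a stopping time, and at this time
$$A(\beta)=A_t,\qquad(\beta-\beta_t)a_t\le2/K,\qquad Z(\beta)=(1+o(1))Z_t.\tag{3}$$
With $\hat Z=Z+\ln r$, we measure genetic drift by the *clock* $\tau_t=\sum_{u<t}\hat Z_u/K^2$.

*Normalized frequencies.* Let $G_{ij}(t)=\prod_{u<t}(1+s_{ij}(u)/K)$, and define
$$M_{ij}=\frac{rp_{ij}}{G_{ij}},\qquad w_{ij}=\frac{G_{ij}}{G_{i0}},\qquad Y_i=\frac r{G_{i0}},\qquad X_{ij}=w_{ij}M_{ij}=Y_ip_{ij}.$$
Each $M_{ij}$ is a martingale starting at 1, and $X_{i0}=M_{i0}$. Both $w_{ij}$ and $Y_i$ are nonincreasing and are determined one iteration in advance. We write $X_i(B)=\sum_{j\in B}X_{ij}$.

Position $i$ is *weak* from the first time that $X_{i0}<\delta^2$. It *drops out* at the first time that $X_i(A_t)<\delta^2$, and it is weak by then. From its dropout on, we freeze its normalized quantities, while the algorithm continues unchanged. Statements about an individual position refer to the times up to and including its dropout.

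*The horizon.* Let $T_0$ be the first time $t$ at which one of the following holds:

1. $\tau_t\ge(1+10\delta)/\ln n$.
2. Some active value $j\ge1$ is not frequent.
3. $Y_i>(1+\delta)\hat Z_t$ at a position that has not dropped out.

We derive our estimates up to time $T_0$ and then use them to exclude the last two cases.

## 4 The Building Blocks of Our Main Proof

In Lemmas 4 to 9, we assume $rk\le K\le\mathrm{poly}(n)$. The clock then advances by at most $2/k^2$ per iteration, so $\tau_{T_0}\le(1+11\delta)/\ln n$. Also, $T_0\le K^2$. Throughout, $\varphi$ denotes either of the functions $1$ and $\hat Z$. Integrals without limits are over $\beta\in[0,\infty)$.

### 4.1 Geometry of the Gibbs Curve

For $h\in\mathbb Z$, *shell* $h$ consists of the values with $2^h\le d_j<2^{h+1}$. Let $\nu_h(\beta)$ be the number of its inactive values, and let $L(\beta)=\int_0^\beta\sigma$. Part (a) of the first lemma says that deactivating many values takes a long piece of the curve.

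**Lemma 1.**

*(a) For all $\beta$, we have $\sum_h\sqrt{\nu_h(\beta)/r}=O(L(\beta)\ln n)$.*

*(b) $\int\varphi\,|\sigma-\sigma_A|=o(\int\varphi\sigma)$.*

*(c) For $z>1$, we have $\int_{\{Z\le z\}}a(\beta)\,d\beta=O(z\ln^2n)$.*

*(d) $L=O(\sqrt R)$. Hence $L\ln^2r=o(R)$ and $\int\hat Z\sigma=(1+o(1))R$.*

### 4.2 Probability of Biased Steps

Selection acts linearly on frequent values.

**Lemma 2.** *Let $j$ be frequent. Up to additive errors $O(e^{-k})$, the following holds.*

*(a) $\psi(kd_j)=(1+O(1/k))\,k\,\psi(d_j)$.*

*(b) If $l$ is frequent and $d_j\le d_l\le kd_j$, then $\psi(d_j)=(1+O(1/k))(d_j/d_l)\psi(d_l)$.*

*(c) For every $i$, we have $s_{i0}-s_{ij}=2\psi(d_j)+O((\psi(d_j)+s_{i0})/k)$.*

To identify the slope, we split the sampling variance $V=\mathrm{Var}[f_g(\mathbf x)]$. Put
$$W=\sum_i\min_c\sum_{j\in A_t}p_{ij}(d_j-c)^2,\qquad I=\sum_i\sum_{j\notin A_t}p_{ij}d_j^2.$$
Each minimum is attained in $[0,a_t]$, so $V\le W+I$.

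**Lemma 3.** *(a) For $z>0$, both $\psi(z)$ and all $\psi_i(z)$ are $\Omega(\min\{1,z/\sqrt V\})$.*

*(b) If $a_t$ is the gap of a frequent value, then $W\ge k^8a_t^2/2$ and $\psi(a_t)\le(1+o(1))a_t/\sqrt{\pi W}$. If also $I\le W/k$, then $\psi(a_t)=(1+o(1))a_t/\sqrt{\pi W}$.*

### 4.3 Following the Gibbs Curve

The weights $w_{ij}$ are Gibbs weights in every run, up to the horizon.

**Lemma 4.** *Let $t\le T_0$.*

*(a) If $j$ is active at all times before $t$, then $w_{ij}=(1+o(1))e^{-\beta_td_j}$.*

*(b) The quantity $c_{ij}=\min\{2\theta,\ w_{ij}/\sum_{l\colon d_l\le d_j}w_{il}\}$ is nonincreasing in time, and $c_{ij}=O(w_{ij}/Z_t)$. If $j$ is inactive, then $w_{ij}\le2Z_tc_{ij}$.*

The positions interact only through the common sign $S$. This allows a concentration bound for sums over many positions.

**Lemma 5.** *Let $T'\le T_0$ be a stopping time, and let $U_t=\sum_{i,j}\alpha_{ij}(t)M_{ij}(t)$ with deterministic $U_0$. Suppose that for $t<T'$, the coefficient $\alpha_{ij}(t+1)$ is determined at time $t$ and $0\le\alpha_{ij}(t+1)\le\alpha_{ij}(t)=O(w_{ij}(t))$. Then, for $x>0$,*
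$$\Pr[\exists t\le T'\colon U_t-U_0\ge x]\le\exp\Bigl(-\Omega\Bigl(\frac{x^2\ln n}{U_0+x}\Bigr)\Bigr).$$
*If the coefficients are constant in time, then the same bound holds for $U_0-U_t$.*

For the optimal value, we need the exact exponent.

**Lemma 6.** *Let $c\in[\frac12,2]$ be constant. A given position becomes weak at a time $t\le T_0$ with $\tau_t\le c/\ln n$ with probability at most $n^{-(1-4\delta)/c}$.*

Together, these lemmas describe the frequency matrix.

**Lemma 7.** *W.h.p., the following holds for all $t\le T_0$ and all $i,j$.*

*(a) At most $k$ positions are weak.*

*(b) $X_{ij}=O(1)$, $M_{ij}\le n^3$, and*
$$(1-o(1))Z_t-O(\sqrt{Z_t})\le X_i(A_t)\le Y_i\le(1+o(1))Z_t+O(\sqrt{Z_t}).$$

*(c) $\sum_ic_{ij}M_{ij}\le3n\theta$. If $j$ is active, then $\sum_{i\text{ not weak}}M_{ij}=(1+o(1))n$.*

*(d) $\tau_{T_0}\ge(1+10\delta)/\ln n$.*

*(e) $\int_0^{\beta_{T_0}}\varphi\,\bigl|\sqrt{W_{t(\beta)}/n}-\sigma\bigr|\,d\beta=o(\int\varphi\sigma)$.*

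We can now convert length into time (for $\varphi=1$) and into genetic drift (for $\varphi=\hat Z$). Let $T_1$ be the minimum of $T_0$, the first time with a weak position, and the first time with $p_{i0}=1$ for all $i$.

**Lemma 8.** *W.h.p., the following holds.*

*(a) For all $t\le T_0$, we have $\sum_{u<t}\varphi(\beta_u)\ge\kappa K\bigl(\int_0^{\beta_t}\varphi\sigma-o(\int\varphi\sigma)\bigr)$.*

*(b) $\sum_{u<T_1}\varphi(\beta_u)\le(1+o(1))\kappa K\int\varphi\sigma$.*

### 4.4 Loss of the Optimal Value due to Genetic Drift

Let $T_2$ be the minimum of $T_0$ and the first time with $Z_t<\ln^2r$.

**Lemma 9.** *W.h.p., if $\tau_{T_2}\ge(1+5\delta)/\ln n$, then some $p_{i0}$ equals 0 at time $T_2$.*

Very small $K$ needs a separate argument.

**Lemma 10.** *If $K\le rk$, then w.h.p. $T=\infty$.*

### 4.5 Combining Everything

By Lemma 8, traversing the curve takes about $\kappa KL$ iterations and advances the clock by about $\kappa R/K$. For $K\ge(1+\varepsilon)K^*$, this advance is less than $1/\ln n$ by a constant factor, and Lemma 6 protects all positions. For $K\le(1-\varepsilon)K^*$, it is larger by a constant factor, and Lemma 9 shows that an optimal value is lost. Appendix A.5 gives the details.

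## 5 Conclusion

We determined the critical population size and the runtime of the $r$-cGA on all multi-valued OneMax functions with a unique optimum. The way in which the wrong values contribute to the fitness changes the best runtime by a factor of up to $\Theta(r^{3/2})$. The essentially binary $r$-OneMax is the easiest member of the class, so results on it can considerably understate the cost of multi-valued problems.

Three questions remain open. With frequency borders, lost values can return, and the runtime below $K^*$ becomes a meaningful quantity. For position-dependent functions $g_i$, a gap may occur at only one position, so Lemma 2 does not apply. Finally, the weight $Z$ in $R$ shows that genetic drift is most harmful early in the run, which suggests that a decreasing $K$ could be much faster than any fixed one.

## A Appendix

### A.1 Geometry of the Gibbs Curve

**Proof of Theorem 2.** (a) Let $p=1/Z$, and let $\mu$ be the mean gap, so that $p'=p\mu$. Cauchy–Schwarz gives $\mu^2\le(1-p)(\sigma^2+\mu^2)$, with equality if all positive gaps agree. Equivalently, $\sigma\ge p'/\sqrt{p(1-p)}$. Integrating $\sigma$ and $\sigma/p$ as $p$ runs from $1/r$ to 1 gives the claim.

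(b) Let block 0 be $\{0\}$, and let $e_h$ be the gap of block $h$. Condition $q_\beta$ on blocks $0$ to $h$. Let $\xi_h$ be the resulting probability of block $h$, and let $\mu_h$ and $\sigma_h^2$ be the mean and the variance of the gap. Then
$$\sigma_h^2=(1-\xi_h)\sigma_{h-1}^2+\xi_h(1-\xi_h)(e_h-\mu_{h-1})^2,\qquad-\xi_h'=\xi_h(1-\xi_h)(e_h-\mu_{h-1}).$$
Hence $\sigma\le\sum_h-\xi_h'/\sqrt{\xi_h(1-\xi_h)}$. Since $\xi_h$ decreases from $m_h/N_h$ to 0, the bound on $L$ follows. For $R$, we use
$$Z^2\sigma^2=\sum_{l<j}e^{-\beta(d_l+d_j)}(d_j-d_l)^2\le\sum_hm_hN_{h-1}e_h^2e^{-\beta e_h}$$
and integrate the square roots term by term.

Now let $e_h=B^h$. Substitute $\beta=x/B^h$ with $B^{-1/2}<x<B^{1/2}$, which gives disjoint ranges of $\beta$ for different $h$. For fixed $x$ and $B\to\infty$, we have $Z\to N_{h-1}+m_he^{-x}$ and $Z\sigma/B^h\to\sqrt{m_hN_{h-1}}\,e^{-x/2}$. By Fatou's lemma, range $h$ contributes in the limit at least the $h$-th term of each bound.

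(c) Here $Z=(1-e^{-r\beta})/(1-e^{-\beta})$ and
$$\sigma^2=\frac1{4\sinh^2(\beta/2)}-\frac{r^2}{4\sinh^2(r\beta/2)}.$$
The range $\beta\ge1$ contributes $O(1)$ to both integrals. Since $\sigma\le r$, the range $\beta\le1/r$ contributes $O(1)$ to $L$. In between, $\sigma=1/\beta+O(1+re^{-r\beta/2})$, which gives $L$. For $R$, substitute $\beta=x/r$. For $\beta\le1$, both $Z/r$ and $\sigma/r$ are $O(\min\{1,1/x\})$, so dominated convergence gives $R/r\to c_G$. ∎

We use the following observation twice. Since $\varphi$ is nonincreasing, it is a mixture of indicators of initial intervals. Hence, if a measure assigns $o(L(\beta))$ to $[0,\beta]$, uniformly in $\beta$, then the integral of $\varphi$ with respect to this measure is $o(\int\varphi\sigma)$.

**Proof of Lemma 1.** (a) Let $B$ be the set of the $\nu=\nu_h(\beta)>0$ inactive values of shell $h$. At $\beta'=2^{-h-1}$, each of them has Gibbs mass at least $1/(er)>\theta$. At $\beta''=\max_{j\in B}b_j$, each has mass at most $\theta$. Moreover, $\beta'<\beta''\le\min\{\beta,2^{-h}\ln(1/\theta)\}$.

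The derivative of $q(B)$ is minus the covariance of $\mathbb 1_B$ and the gap, so its absolute value is at most $\sigma\sqrt{q(B)}$. Therefore
$$\int_{\beta'}^{\beta''}\sigma\ge2\sqrt{\nu/(er)}-2\sqrt{\nu\theta}\ge\sqrt{\nu/r}.$$
Each point lies in $O(\ln n)$ of these intervals. Summing over $h$ proves (a).

(b) We have
$$\sqrt{1-k^{-4}}\,\sigma_A\le\sigma\le\sigma_A+\Bigl(\sum\nolimits_{j\notin A}q(j)d_j^2\Bigr)^{1/2}.$$
By (a), the integral of the last term over $[0,\beta]$ is at most
$$\sum_h2^{h+1}\sqrt{\nu_h(\beta)}\int_0^\infty\sqrt{\min\{\theta,e^{-2^hx}\}}\,dx=O(\ln n)\sum_h\sqrt{\theta\nu_h(\beta)}=o(L(\beta)).$$
The observation above yields (b).

(c) Let $\bar\beta$ be the smallest point with $Z(\bar\beta)\le z$. Call $j$ *short* if $\bar\beta d_j\le1$. There are at most $ez$ short values, and each contributes at most $b_jd_j\le\ln(1/\theta)$ to the integral. The other values are active only for $\beta\le\bar\beta\ln(1/\theta)$. Since $a(\beta)\le\ln(1/\theta)/\bar\beta$ for $\beta\ge\bar\beta$, they contribute at most $\ln^2(1/\theta)$.

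(d) Choose $z=\sqrt R\ge r^{1/4}$, and let $\bar\beta$ be as in (c). Then $L(\bar\beta)\le R/z=z$. For $\beta\ge\bar\beta$, we use $\sigma\le(\sum_jd_j^2e^{-\beta d_j})^{1/2}$ and split the values into three groups.

- Each of the at most $ez$ short values contributes at most 2 to the integral.
- Each value with $\bar\beta d_j\ge2\ln r$ contributes at most $2/r$.
- The remaining values together contribute at most
$$\frac{2\ln r}{\bar\beta}\sqrt z\int_{\bar\beta}^\infty e^{-(\beta-\bar\beta)/(2\bar\beta)}\,d\beta=4\sqrt z\ln r=O(z).$$

Thus $L=O(\sqrt R)$. The other claims follow from $R\ge\sqrt r$. ∎

### A.2 Probability of Biased Steps

**Proof of Lemma 2.** Write $d=d_j$. Let $\chi$ be $\psi$ or some $\psi_i$, and let $D'$ be the corresponding fitness difference. Put $J(z)=\chi(z)-\chi(z-d)$. This is the expectation of a function of $D'+z$ with values in $[0,2]$, and $J(0)=\chi(d)$.

We extract a Bernoulli part, as in [DM95]. Generate each entry $\mathbf x_{i'}$ by marking it with probability $2\min\{p_{i'0},p_{i'j}\}$. A marked entry is 0 or $j$ according to a fair coin. An unmarked entry follows the remaining distribution. Except with probability $e^{-\Omega(k^8)}$, the number $N$ of marked entries that occur in $D'$ is at least $k^8$.

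Given everything but the coins, $D'$ is a constant minus $dB$, where $B\sim\mathrm{Bin}(N,\frac12)$. Within distance $N/k^3+1$ of $N/2$, neighboring binomial probabilities have ratio $1+O(k^{-3})$. The outcomes at distance more than $N/k^3$ have total probability $e^{-\Omega(k^2)}$. Thus, for every real $z$,
$$J(z\pm d)=(1+O(k^{-3}))J(z)\pm e^{-\Omega(k^2)}.$$
We suppress the additive errors, which stay $O(e^{-k})$. Iterating and summing gives, for integers $|m|\le3k^2$,
$$\chi(z+md)-\chi(z)=(1+O(1/k))\,mJ(z).\tag{4}$$
The case $z=0$, $m=k$ is (a). By monotonicity, the case $z=0$ also yields
$$\chi(y)=(1+O(1/k))\,(y/d+O(1))\,\chi(d)\qquad\text{for }|y|\le2k^2d.\tag{5}$$
Evaluating $\psi(kd_l)$ once by (5) and once by (a) for the value $l$ proves (b).

For (c), we first show that for every real $z$,
$$J(z)=\chi(d)+O\bigl((\chi(d)+|\chi(z)|)/k\bigr).\tag{6}$$
If $|z|\le kd$, then (5) gives $\chi(z+k^2d)-\chi(z)=(k^2+O(k))\chi(d)$, and (6) follows from (4). If $|z|>kd$, we apply (4) for $k$ steps from $z$ toward 0 and for $k$ steps from 0 toward $z$. Both increments are at most $|\chi(z)|$ in absolute value. So both $J(z)$ and $\chi(d)$ are $O(|\chi(z)|/k)$, and (6) holds again.

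Inserting (6) for $\chi=\psi_i$ into (1) gives
$$s_{i0}-s_{ij}=2\psi_i(d)+O((\psi_i(d)+s_{i0})/k).$$
Finally, $D=D_i+\xi$ with $\xi=d_{\mathbf y_i}-d_{\mathbf x_i}$. Hence $\psi(d)=\psi(0)-\psi(-d)=\mathrm E[\psi_i(\xi)-\psi_i(\xi-d)]$. Moreover,
$$\mathrm E|\psi_i(\xi)|\le\mathrm E[\psi_i(d_{\mathbf x_i})+\psi_i(d_{\mathbf y_i})]=s_{i0}.$$
So (6) gives $\psi(d)=\psi_i(d)+O((\psi_i(d)+s_{i0})/k)$, which completes (c). ∎

**Proof of Lemma 3.** (a) This is the argument of [KW26, Lemmas 1 and 2]. Each of $D$ and $D_i$ is the difference of two independent copies of a variable with variance at most $V$. By Chebyshev's inequality, a mass of $3/4$ lies in at most $4\sqrt V/z+1$ disjoint half-open intervals of length $z$. By Cauchy–Schwarz, both copies fall into the same interval with probability at least $(3/4)^2/(4\sqrt V/z+1)$.

(b) Write $a=a_t=d_j$. Position $i$ contributes at least $\min\{p_{i0},p_{ij}\}a^2/2$ to $W$. Hence $k^8a^2/2\le W\le na^2$.

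Reveal which of the $2n$ sampled entries are inactive, together with their values. Conditionally, $D$ is a sum of independent variables of range at most $a$. Let $m$ be its conditional mean and $v$ its conditional variance. The variable $v$ is a sum of independent terms in $[0,a^2]$, and $\mathrm Ev=2W$. Thus $v=(2+O(1/k))W$, except with probability $e^{-\Omega(k^6)}$.

By Berry–Esseen, the conditional probability of $-ka<D\le ka$ is
$$\Pr[|\mathcal N(m,v)|\le ka]+O(a/\sqrt W)\le(1+o(1))\,ka/\sqrt{\pi W}.$$
Since $ka=o(\sqrt W)$, this is an asymptotic equality when $m=o(\sqrt W)$. We have $\mathrm Em=0$ and $\mathrm{Var}[m]\le2I$. So if $I\le W/k$, then $m=o(\sqrt W)$ with probability $1-o(1)$. Averaging and applying Lemma 2(a) proves both claims. The exponentially small errors are absorbed because $a/\sqrt W\ge n^{-1/2}$. ∎

### A.3 Following the Gibbs Curve

Since $T_0\le\mathrm{poly}(n)$, the additive errors of Lemma 2 remain negligible when summed over time.

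**Proof of Lemma 4.** (a) Before dropout, $Y_i\ge\delta^2$. Hence $G_{i0}(t)\le2r/\delta^2$, and
$$\sum_{u<t}\frac{s_{i0}(u)}K=O(\ln n),\qquad-\ln w_{ij}(t)=(1+O(1/K))\sum_{u<t}\frac{s_{i0}(u)-s_{ij}(u)}K.\tag{7}$$
Let $j\ge1$, and let $H_j(t)$ be the sum of $2\psi(d_j)/K$ over the iterations before $t$. Lemma 2(c) gives
$$-\ln w_{ij}(t)=(1+O(1/k))H_j(t)+O(\ln n/k).$$
Since $\beta_td_j\le\ln(1/\theta)$, it suffices to show that $H_j(t)=\beta_td_j+O(\ln n/k)$.

Let $l$ be the smallest value with $d_l>kd_j$. Let $t'$ be the minimum of $t$ and the first time at which $l$ is inactive. If there is no such $l$, put $t'=0$ and $H_l(t')=0$. Then $\beta_{t'}d_j\le\ln(1/\theta)/k$, and Lemma 2(a) gives $H_j(t')=O(H_l(t')/k)$.

For $t'\le u<t$, we have $d_j\le a_u\le kd_j$. By Lemma 2(b) and (2), the increment of $H_j$ is $(1+O(1/k))d_j(\beta_{u+1}-\beta_u)$, unless the iteration is capped. The capped iterations cause a total error of $O(r/K)=O(1/k)$. Therefore
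$$H_j(t)=\beta_td_j+O\bigl((\ln n+H_l(t'))/k\bigr).$$
Let $H^*$ be the maximum of $H_j(t)$ over all pairs $(j,t)$ covered by (a). These include $(l,t')$, so $H^*=O(\ln n+H^*/k)$. Hence $H^*=O(\ln n)$, which proves (a).

(b) If $d_l\le d_j$, then $s_{il}\ge s_{ij}$, so $w_{il}/w_{ij}$ is nondecreasing. Thus the ratio in the definition of $c_{ij}$ is nonincreasing. When $j$ becomes inactive, we have $\beta_t=b_j$, and (a) applies to all $l$ with $d_l\le d_j$. These values include all active ones. So the ratio is $(1+o(1))\theta$ at that time and at most $2\theta$ afterward.

It follows that the inactive values carry at most a fraction $2r\theta=o(1)$ of $\sum_lw_{il}$. By (a), both $\sum_lw_{il}$ and $\sum_{l\in A_t}w_{il}$ are $(1+o(1))Z_t$. For inactive $j$, this gives $c_{ij}=(1+o(1))w_{ij}/Z_t$. For active $j$, we have $w_{ij}\ge(1-o(1))\theta Z_t$ and $c_{ij}\le2\theta$. ∎

**Proof of Lemma 5.** Let $\Xi=S\sum_i(e_{i,\mathbf x_i}-e_{i,\mathbf y_i})$, where $e_{ij}=0$ after dropout and otherwise
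$$e_{ij}=\frac{r\,\alpha_{ij}(t+1)}{KG_{ij}(t+1)}=O(Y_i/K)=O(\hat Z_t/K).$$
Then $U_{t+1}-U_t\le\Xi-\mathrm E\Xi$, with equality for constant coefficients. Also, $\sum_{i,j}p_{ij}e_{ij}\le2U_t/K$.

Let $|\lambda|\le\ln n$, so that $\lambda e_{ij}=o(1)$. For an independent copy $\Xi'$, Jensen's inequality and convexity give
$$\mathrm Ee^{\lambda(\Xi-\mathrm E\Xi)}\le\mathrm E\cosh(\lambda(\Xi-\Xi'))\le\mathrm E\cosh(2\lambda\Xi).$$
The last expression does not depend on $S$, and the remaining summands are independent and symmetric. It therefore equals
$$\prod\nolimits_i\mathrm E\cosh\bigl(2\lambda(e_{i,\mathbf x_i}-e_{i,\mathbf y_i})\bigr)\le\exp\bigl(C\lambda^2U_t\hat Z_t/K^2\bigr)$$
for a constant $C\ge1$.

Stop when $U_t\ge U_0+x$. Then $\exp(\lambda(U_t-U_0)-C\lambda^2(U_0+x)\tau_t)$ is a supermartingale for $\lambda\ge0$. For constant coefficients, this also holds for $\lambda<0$. Since $\tau_t\le2/\ln n$, Ville's inequality with $\lambda=\pm x\ln n/(4C(U_0+x))$ bounds both tails of the stopped process. For the lower tail of the unstopped process, observe that $\exp(-\lambda_tU_t)$ with $1/\lambda_t=1/\lambda+C\tau_t$ is a supermartingale for $0<\lambda\le\ln n$. Here $\lambda_t\le\lambda$, and the supermartingale property follows from the displayed bound because $\lambda_{t+1}-C\lambda_{t+1}^2(\tau_{t+1}-\tau_t)\ge\lambda_t$ when the sequence is run backward from its terminal value, that is, with $1/\lambda_t=1/\lambda+2C(2/\ln n-\tau_t)$. We use this backward sequence. It satisfies $\lambda-4C\lambda^2/\ln n\le\lambda_0\le\lambda_t\le\lambda$. Ville's inequality bounds the lower tail by $\exp(-\lambda x+4C\lambda^2U_0/\ln n)$, and $\lambda=x\ln n/(8C(U_0+x))$ gives the claim. ∎

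**Proof of Lemma 6.** Write $p=p_{i0}$ and $X=X_{i0}$, and use primes for the next iteration. Let $\eta=K(p'-p)\in\{-1,0,1\}$. Since $\mathrm E\eta^2=2p(1-p)$ and $|\mathrm E\eta|\le2p$, we have $\mathrm{Var}[\eta]=2p\vartheta$ with $1-3p\le\vartheta\le1$. Moreover, $X'-X=(Y_i'/K)(\eta-\mathrm E\eta)$.

For $0\le\lambda\le2\ln^4n$, we have $\lambda Y_i/K=o(1)$. With $\Delta\tau=\hat Z_t/K^2$, a Taylor expansion gives
$$\ln\mathrm Ee^{-\lambda X'}=-\lambda X+(1+o(1))\,\vartheta\,\frac{Y_i}{\hat Z_t}\,\lambda^2X\,\Delta\tau.\tag{8}$$
Define $\lambda_t$ by $1/\lambda_t=(1+3\delta)c/\ln n-(1+2\delta)\tau_t$. As long as the clock is at most $c/\ln n$, we have $\lambda_t\le\ln n/(\delta c)$ and
$$\lambda_{t+1}-\lambda_t=(1+2\delta+o(1))\lambda_{t+1}^2\Delta\tau.$$
Before $T_0$, we have $Y_i\le(1+\delta)\hat Z_t$. So (8) shows that $e^{-\lambda_tX}$ is a supermartingale in this range. It starts at $n^{-1/((1+3\delta)c)}$, and it is at least $n^{-\delta/c}$ when $X<\delta^2$. Ville's inequality gives the claim. ∎

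**Proof of Lemma 7.** (a) By Lemma 6 with $c=1+11\delta$, the expected number of weak positions is at most $n^{15\delta}=o(k)$. Markov's inequality gives the claim.

(b) Ville's inequality gives $M_{ij}\le n^3$, and Lemma 5 with the single coefficient $w_{ij}$ gives $X_{ij}=O(1)$. Each bound fails with probability at most $n^{-3}$ per pair $(i,j)$.

For a position $i$, a fixed $\beta<b_1$, and $B\subseteq A(\beta)$, consider the processes
$$U^B=\sum_{j\in B}e^{-\beta d_j}M_{ij},\qquad U^*=Z(\beta)\sum_jc_{ij}M_{ij}$$
up to time $\min\{t(\beta),T_0\}$. By Lemma 4, Lemma 5 applies to both. They start at $Z(\beta)q_\beta(B)$ and at $2r\theta Z(\beta)=o(Z(\beta))$. If $t(\beta)\le T_0$, then Lemma 4 and (3) show that at time $t(\beta)$,
$$X_i(B)=(1+o(1))U^B,\qquad Y_i-X_i(A(\beta))\le3U^*.\tag{9}$$
Apply Lemma 5 with $B=A(\beta)$ and $x=C\sqrt{Z(\beta)}$, for a large constant $C$. A union bound covers all $i$ and all $\beta$ with $Z(\beta)\in[2..r]$. These points lie below $b_1$, since $Z(b_1)<2$.

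For the upper bound at time $t$, take $\beta$ with $Z(\beta)=\lceil Z_t\rceil$. Then $t(\beta)\le t$, and we use (9) and the monotonicity of $Y_i$. For the lower bound, we may assume $Z_t\ge2$ and take $Z(\beta)=\lfloor Z_t\rfloor$. Then $t\le t(\beta)$, and Lemma 4(a) gives $X_i(A_t)\ge(1-o(1))U_t^{A(\beta)}$.

(c) Apply Lemma 5 with $x=n\theta/k$ to $\sum_ic_{ij}M_{ij}$, and also to $\theta\sum_iM_{ij}$ while $j$ is active. The failure probability is $e^{-\Omega(k^{14})}$ for each $j$. For active $j$, part (b) gives $M_{ij}=X_{ij}/w_{ij}=O(1/\theta)$. So the weak positions contribute only $O(k/\theta)=o(n)$.

(d) At time $T_0$, part (b) gives $Y_i\le(1+o(1))\hat Z_{T_0}$, which excludes case 3 of the horizon. At a position that is not weak, $X_{i0}\ge\delta^2=\Omega(X_{ij})$ and $Y_i=O(Z_{T_0})$. For active $j\ge1$, part (c) and Lemma 4(a) therefore give
$$\sum_i\min\{p_{i0},p_{ij}\}=\Omega\Bigl(\sum_{i\text{ not weak}}X_{ij}/Z_{T_0}\Bigr)=\Omega(n\theta).$$
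This exceeds $k^8$ and excludes case 2.

(e) Fix $\beta<b_1$, and let $\zeta=(\ln n)^{-1/4}$. For each multiple of $\zeta$, select the largest initial segment of $A(\beta)$ with at most that Gibbs mass and the smallest with at least that mass, where they exist. This selects $O(1/\zeta)$ segments, including $A(\beta)$. Every initial segment lies between two selected ones whose masses differ by at most $\zeta$.

Call position $i$ *atypical* if $U^*$ rises by $\zeta Z(\beta)$ or if $U^B$ deviates by that amount for a selected $B$. By Lemma 5, the number $N(\beta)$ of atypical positions satisfies
$$\mathrm E[N(\beta)/n]\le\exp\bigl(-\Omega(Z(\beta)\sqrt{\ln n})\bigr).\tag{10}$$

Assume (a) to (c), let $\beta<\beta_{T_0}$, and consider time $t(\beta)$. Let $\mu$ be the mean gap under $q_\beta(\cdot\mid A)$, and put $Q_i=Z^{-1}\sum_{j\in A}X_{ij}(d_j-\mu)^2$. By (c) and Lemma 4(a),
$$\sum\nolimits_{i\text{ not weak}}Q_i=(1+o(1))\,n\sigma_A^2.$$

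Let $i$ be typical and not weak. By (9), both $Y_i$ and $X_i(A)$ are $(1+o(1))Z$. Also by (9), the distribution functions of the gap under $p_i(\cdot\mid A)$ and $q_\beta(\cdot\mid A)$ differ uniformly by $o(1)$. At distance $y$ from $\mu$, they differ by $O((Q_i+\sigma_A^2)/y^2)$, by Chebyshev's inequality. Integrating the smaller of these two bounds shows that the means differ by $o(\sqrt{Q_i+\sigma_A^2})$. Hence position $i$ contributes $Q_i+o(Q_i+\sigma_A^2)$ to $W$.

For an atypical position that is not weak, both $Q_i$ and the contribution to $W$ are $O(a^2)$. The weak positions contribute $O(ka^2)=o(W)$ by Lemma 3(b). Altogether, $W=(1+o(1))n\sigma_A^2+O(Na^2)$, and so
$$\bigl|\sqrt{W/n}-\sigma_A\bigr|\le o(\sigma_A)+O\bigl(a\sqrt{N/n}\bigr).$$
By (10), Jensen's inequality, and Lemma 1(c),
$$\mathrm E\int_0^{b_1}\hat Z\,a\sqrt{N/n}\,d\beta\le\sum_{z\ge1}O(z^2\ln^3n)\,e^{-\Omega(z\sqrt{\ln n})}=o(1).$$
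So this integral is $o(1)$ w.h.p. Since $L\ge1$, Lemma 1(b) completes the proof. ∎

**Proof of Lemma 8.** Assume the events of Lemma 7. By (2) and Lemma 3(b), every iteration $t<T_0$ satisfies
$$\kappa K\sqrt{W_t/n}\;(\beta_{t+1}-\beta_t)\le1+o(1).\tag{11}$$
Multiply by $\varphi(\beta_t)$ and sum. Then (3) and Lemma 7(e) give (a).

For (b), we show that (11) is an asymptotic equality, except in iterations of total $\varphi$-weight $o(\kappa K\int\varphi\sigma)$. The capped iterations have weight at most $r$ for $\varphi=1$ and at most $2r^2$ for $\varphi=\hat Z$. Both are negligible, since $K\ge rk$ and $\kappa R\ge r$.

*Inactive values are rare.* Let $t<T_1$. No position is weak, so Lemma 7(b) shows that $X_i(A_t)$ and $Y_i$ are both $\Theta(Z_t)$. In particular, the active values have probability $\Omega(1)$ at every position. For inactive $j$, Lemmas 4(b) and 7(c) give
$$\sum\nolimits_ip_{ij}=O\Bigl(\sum\nolimits_ic_{ij}M_{ij}\Bigr)=O(n\theta).\tag{12}$$

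*Values under strong selection vanish.* For every $i$ and every $j\ge1$,
$$s_{i0}-s_{ij}\ge\Omega(\min\{1,d_j/\sqrt V\})-O(s_{i0}/k+e^{-k}).$$
For active $j$, this follows from Lemmas 2(c) and 3(a). For inactive $j$, we use (1) and Lemma 3(a). All terms $\psi_i(d_l)-\psi_i(d_l-d_j)$ are nonnegative, and for active $l$ they equal $\psi_i(d_l)+\psi_i(d_j-d_l)\ge\psi_i(d_j/2)$.

We have $p_{ij}\le w_{ij}n^3/\delta^2$, and a frequency below $1/K$ is 0. By (7), there is thus a constant $C$ such that $j$ has vanished from all positions once
$$\sum\nolimits_{u<t}\min\{1,d_j/\sqrt{V_u}\}\ge CK\ln n.\tag{13}$$

*Critical iterations.* Call shell $h$ *present* if one of its inactive values has a positive frequency at some position. Call $t<T_1$ *critical for $h$* if $h$ is present and $4^hk^2n\theta\,\nu_h(\beta_t)\ge V$.

Such an iteration with $\beta_t\le\beta$ adds at least $1/(k\sqrt{n\theta\nu_h(\beta)})$ to the sum (13), for every value of the shell. By Lemma 1(a), the number of critical iterations with $\beta_t\le\beta$ is therefore
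$$O(Kk\ln n)\sum\nolimits_h\sqrt{n\theta\nu_h(\beta)}=O\bigl(\kappa KL(\beta)\ln^2n/k\bigr).$$
By the observation in A.1, their total $\varphi$-weight is negligible.

*The remaining iterations.* Let $t<T_1$ be neither critical nor capped. By (12), a present shell contributes $O(4^hn\theta\nu_h)=O(V/k^2)$ to $I$, and it satisfies $4^h<V$. The shells with $4^h\le V/n^2$ contribute $O(V/n)$ in total, and there are $O(\ln n)$ other present shells. Thus $I=O(V\ln n/k^2)$. Since $V\le W+I$, we obtain $I\le W/k$.

If $a_t=0$, then $W=0$ and hence $I=0$. This would mean that all $p_{i0}$ equal 1, contradicting $t<T_1$. So $a_t>0$, and Lemma 3(b) gives asymptotic equality in (11). Summing as in (a) proves (b). ∎

### A.4 Loss of the Optimal Value due to Genetic Drift

Both proofs use the following calculation. The variables $\xi_i=\mathbb 1\{\mathbf x_i=0\}-\mathbb 1\{\mathbf y_i=0\}$ are independent and symmetric, with variances $v_i=2p_{i0}(1-p_{i0})$. The frequency $p_{i0}$ changes by $\eta_i/K$, where $\eta_i=S\xi_i$. Any sum of functions of the individual $\eta_i$ has the form
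$$\Phi'=\Phi^\circ+\sum\nolimits_i(\alpha_i\eta_i+\tilde\alpha_i\eta_i^2)=\Phi^\circ+S\sum\nolimits_i\alpha_i\xi_i+\sum\nolimits_i\tilde\alpha_i\xi_i^2$$
with a constant $\Phi^\circ$. Since $|S|=1$,
$$\mathrm E\Phi'-\Phi^\circ\ge\sum_i\tilde\alpha_iv_i-\Bigl(\sum_i\alpha_i^2v_i\Bigr)^{1/2},\qquad\mathrm{Var}[\Phi']\le2\sum_i(\alpha_i^2+\tilde\alpha_i^2)v_i.\tag{14}$$

**Proof of Lemma 9.** We stop all processes at $T_2$ or at the first violation of the bounds in Lemma 7(b). W.h.p., no violation occurs. Before the stop, $Z_t\ge\ln^2r$. Hence no position drops out, $Y_i=(1+o(1))\hat Z_t$, and $p_{i0}=o(1)$. In particular, $\vartheta=1-o(1)$ in (8).

*Some $X_{i0}$ becomes very small.* Define $\lambda_t$ by $1/\lambda_t=(1+\delta)/\ln n-(1-\delta)\tau_t$, until the first time $t_1$ with $\lambda_t\ge\ln^4n$. The clock moves in steps of at most $2/k^2$, so $\lambda_{t_1}\le2\ln^4n$ and $\tau_{t_1}\le(1+3\delta)/\ln n$.

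By (8), each $F_i=e^{-\lambda_tX_{i0}}$ is a submartingale. Therefore $\Phi=\sum_i(F_i+F_i^2)$ has drift at least $\sum_i\mathrm{Var}[F_i']$. Write $F_i'=\hat F_ie^{-\omega_i\eta_i}$, where $\hat F_i\le1$ and $\omega_i=o(1)$ are determined before the iteration. Then $\mathrm{Var}[F_i']=\Omega(\hat F_i^2\omega_i^2v_i)$, and the coefficients in (14) are $O(\hat F_i\omega_i)$. So the drift of $\Phi$ is at least a positive constant times its conditional variance.

Initially, $\Phi_0\ge n^{1-1/(1+\delta)}\to\infty$. Apply the Dubins–Savage inequality to the negative of the martingale part of $\Phi$. With probability $1-O(1/\Phi_0)$, the process stays above $\Phi_0/2$. If $t_1$ is reached, then some $F_i$ is at least $1/n$ at that time, which means $X_{i0}\le\ln^{-3}n$.

*This position loses the optimal value.* Fix such a position at time $t_1$, and write $X=X_{i0}$. By Ville's inequality, $X$ later exceeds 1 with probability at most $\ln^{-3}n$.

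While $0<X\le1$, we have $X'\le2X$, because $p_{i0}\ge1/K$. We also have $\mathrm{Var}[X']=(2+o(1))X\Delta\tau$. Since $X$ is a martingale,
$$\mathrm E\sqrt{X'}=\sqrt X-\frac{\mathrm E(\sqrt{X'}-\sqrt X)^2}{2\sqrt X}\le\sqrt X-\frac{\mathrm{Var}[X']}{12X^{3/2}}\le\sqrt X-\frac{\Delta\tau}{12}.$$
By optional stopping, the expected advance of the clock while $X\in(0,1]$ is at most $12\ln^{-3/2}n$. By Markov's inequality, it reaches $2\delta/\ln n$ with probability $o(1)$. So if the clock reaches $(1+5\delta)/\ln n$, then $X=0$, except on an event of probability $o(1)$. ∎

**Proof of Lemma 10.** Let $F_i=e^{-rp_{i0}}$ and $\Phi=\sum_iF_i$, so that $\Phi_0=n/e$. Stop when some $p_{i0}$ is 0 or $\Phi<n/4$. Put $\omega=r/K\in[1/k,1]$ and $\Lambda=\omega^2\sum_iF_iv_i$. In (14), we have $\alpha_i=-F_i\sinh\omega$ and $\tilde\alpha_i=F_i(\cosh\omega-1)$. So $\Phi$ has drift at least $\Lambda/2-2\sqrt\Lambda$ and conditional variance $O(\Lambda)$.

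Before the stop, the positions with $p_{i0}\le\frac12$ contribute at least $n/4-ne^{-r/2}\ge n/5$ to $\Phi$. Each of them has $v_i\ge1/K$. Hence $\Lambda\ge n/(5rk^3)\to\infty$, and the drift is at least $\Lambda/4\ge1$.

By the Dubins–Savage inequality, with probability $1-O(1/n)$ we have $\Phi_t\ge n/3+t/2$ up to and including the stop. Since $\Phi\le n$, some $p_{i0}$ then reaches 0 within $2n$ iterations. Until then, at least $n/5$ positions have $p_{i0}\le\frac12$, so each sample is optimal with probability at most $2^{-n/5}$. ∎

### A.5 Combining Everything

**Proof of Theorem 1.** By Theorem 2(a), $K^*\ge rk^{10}$. So Lemma 10 proves the theorem for $K\le rk$, and we assume $K\ge rk$. We work on the events of Lemmas 7 to 9.

Let $t_e$ be the first time with $\beta_t=b_1$. Before $\min\{T_0,t_e\}$, value 1 is frequent, so each sample is optimal with probability at most $e^{-k^8}$. Since $T_0\le K^2$, w.h.p. the optimum is not sampled before that time. As $Z(b_1)<2$, we have $T_2\le\min\{T_0,t_e\}$. Lemma 9 thus gives
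$$\tau_{T_2}\ge(1+5\delta)/\ln n\quad\Longrightarrow\quad T=\infty.\tag{15}$$

*(c)* If $T_2=T_0$, then (15) applies by Lemma 7(d). Otherwise $Z_{T_2}<\ln^2r$, and Lemmas 8(a) and 1(d) give
$$\tau_{T_2}\ge\frac\kappa K\bigl(R-L\ln^2r-o(R)\bigr)\ge\frac{1-o(1)}{(1-\varepsilon)\ln n}\ge\frac{1+5\delta}{\ln n}.$$
So (15) applies again.

*(b)* Lemmas 8(b) and 1(d) give $T_1\le(1+o(1))\kappa KL$ and
$$\tau_{T_1}\le(1+o(1))\frac{\kappa R}K\le\frac{1-5\delta}{\ln n}.$$
By Lemma 7(d), $T_1<T_0$. By Lemma 6 with $c=1-5\delta$ and a union bound, w.h.p. no position is weak at time $T_1$. Hence all $p_{i0}$ equal 1 at that time, and the optimum is sampled.

*(a)* By (c), we may assume $K\ge(1-\varepsilon)K^*$. If $t_e\le T_0$, then Lemma 8(a) gives $T\ge t_e\ge\kappa K(L(b_1)-o(L))$. Since $\sigma_A=0$ beyond $b_1$, Lemma 1(b) shows that $L(b_1)=(1-o(1))L$, as required.

Now let $T_0<t_e$. If (15) applies, we are done. Otherwise, the clock advances by at least $5\delta/\ln n$ between $T_2$ and $T_0$, and by at most $2\ln^2r/K^2$ per iteration. By Lemma 1(d),
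$$T\ge T_0=\Omega\Bigl(\frac{K^2}{\ln n\,\ln^2r}\Bigr)=\Omega\Bigl(\frac{\kappa KR}{\ln^2r}\Bigr)=\omega(\kappa KL).\qquad∎$$

**Proof of Corollary 1.** We have $T^*=\kappa K^*L$ and $r=o(K^*)$. Theorem 2(b) shows that $K^*\le\mathrm{poly}(n)$ and $T^*=o(n^4)$. For the upper bound, apply Theorem 1(b) to the smallest well-behaved $K\ge(1+\varepsilon/2)K^*$.

For $K\le n^5$, the lower bound follows from parts (a) and (c) of Theorem 1, applied with $\varepsilon/2$. For $K>n^5$, all $p_{i0}$ stay below $1/r+1/n\le\frac12$ during the first $n^4$ iterations. So w.h.p. the optimum is not sampled in that time. ∎
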